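\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\var}{Var}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Transmit with Rare Feedback: Logarithmic Regret from Polylogarithmically Many Bits over Persistent MIMO--OFDM Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a MIMO--OFDM link with a total power constraint and with bounded channels that follow no statistical model. The receiver knows the past channels and decides when to report to the transmitter. Existing no-regret transmit policies use feedback in each of the $T$ slots. We give a randomized protocol whose regret against the best fixed transmit profile is $\bigoh(\log T)$ on every realization. If the channel sequence is fixed in advance and is \emph{persistent}, meaning that the curvature of the cumulative rate grows at least at a known linear rate, then with probability at least $1-1/T$ the protocol feeds back only $\bigoh(\log^{8}T)$ bits during the entire transmission. Neither persistence nor randomization can be dropped. Up to logarithmic factors, the minimax regret with $S\le\sqrt{T/32}$ reports over all bounded channels is $T/S^{2}$, and for deterministic protocols it is $T/S$. With enough receive antennas, the latter lower bound holds even for persistent channels. The protocol also attains logarithmic regret with polylogarithmically many switches for any oblivious sequence of smooth, Lipschitz, strongly concave payoffs on a simplex or on the set of density matrices.
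\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{secondary} user of a cognitive radio network transmits under conditions that others decide. Licensed users seize and release subcarriers, neighbors redirect their beams, and the medium fades. Multiple antennas (MIMO) and multiple subcarriers (OFDM) give the user many ways to respond, since power can be moved in both space and frequency \cite{Tel99}. However, the channel and the interference are observed at the receiver, while the response must be made at the transmitter. Adaptation therefore consumes feedback, which competes for the same scarce spectrum as the data.

Mertikopoulos and Belmega \cite{MB14} proposed to judge adaptation in such an environment by its \emph{regret}, the throughput lost against the best fixed transmit profile in hindsight. They introduced an exponential learning policy, with a stated regret guarantee of $\bigoh(\sqrt T)$ over $T$ slots, in which the transmitter acquires one matrix per subcarrier in every slot. Later work treated power control \cite{SMT15}, energy efficiency \cite{MB15} and inaccurate channel information \cite{YN15}, and reduced the feedback in multiple access systems to one scalar per frame \cite{BMB20}. In all these methods the total feedback grows linearly with $T$. The theory of limited feedback \cite{Love08} counts bits carefully, but it relies on a fading model. For individual channel sequences, feedback of vanishing rate is known to support rate adaptation \cite{ESSG07,LF10}, with the input distribution held fixed.

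This leaves a basic question about the framework of \cite{MB14}: \emph{how much must the receiver say, in total, for the transmitter to have no regret?}

The closest results concern online learning with few switches \cite{GVW10,AHM15,AT18,CYLK20,SK21,AKST23}. For strongly convex losses chosen in advance, Sherman and Koren \cite{SK21} obtain regret $\tilde\bigoh(T/S^{2})$ with $S$ switches. Regret of logarithmic size thus costs them about $\sqrt T$ switches. They reach $\bigoh(\log T)$ switches when the losses are independent and identically distributed. To our knowledge, no polylogarithmic bound was known for individual sequences. There is a natural reason to doubt one: the best profile in hindsight may travel a constant distance between times $T/2$ and $T$, and it must apparently be followed to a precision of about $T^{-1/2}$.

We show that polylogarithmic feedback nevertheless suffices for logarithmic regret, provided that the channel sequence is fixed in advance and satisfies a persistent excitation condition. The reason is that movement of the optimum can be turned into a profit. When it moves much, a few randomly timed bets on the continuation of its motion earn more than following it exactly would. The receiver spends this profit on a coarser description of the optimum, which then needs to be refreshed less often.

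Several ingredients have precedents. Comparing the variation of a sequence across scales underlies selective prediction \cite{Dru13,QV19}, and betting on crossings of successively finer grids is used in game-theoretic probability \cite{Vov08}. Random sampling of the terms of a telescoping sum is the basis of unbiased multilevel estimation \cite{RG15}. Regularization by a barrier and perturbation inside its local ellipsoid come from \cite{AHR08}. What we add is a way to make these bets sparse and self-financing, and to keep them positive semidefinite when the optimum is nearly singular.

\subsection*{Paper Outline and Summary of Results}

Section~\ref{sec:model} describes the link and the feedback model. Section~\ref{sec:components} develops the two components of the protocol: a multiscale betting inequality, and a family of large perturbations that preserve semidefiniteness. Section~\ref{sec:learning} combines them and states the main result (Theorem~\ref{thm:main}). Section~\ref{sec:limits} determines, up to logarithmic factors, the tradeoff between regret and feedback without persistence (Theorem~\ref{thm:rand}) and without randomization (Theorem~\ref{thm:det}). The proofs are collected in the appendix.

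\section{System Model}
\label{sec:model}

\subsection{The Network Model}

We follow the model of \cite{MB14} for one secondary user with $K$ subcarriers and $n$ receive antennas. After any null-shaping constraints have been imposed, $m_k$ transmit dimensions remain on subcarrier $k$. The total power is $P$, and we assume that there are no tighter caps on individual subcarriers. Set
\[
m=\sum_k m_k\ge2,\qquad d=\sum_k m_k^2 .
\]
Let $\cH$ be the $d$-dimensional real space of block-diagonal Hermitian matrices with block sizes $m_1,\dots,m_K$, with inner product $\ip AB=\tr(AB)$. Let $\cH_0$ be its subspace of traceless matrices. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Frobenius, trace and operator norms, and $\circ$ for the entrywise product. Logarithms are natural unless a base is shown, and $T\ge2$ throughout.

After division by $P$, the admissible transmit profiles form the set
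\[
\cX=\{Q\in\cH: Q\succeq0,\ \tr Q=1\}.
\]
Let $H_k(t)$ be the channel matrix and $W_k(t)$ the interference-plus-noise covariance on subcarrier $k$ in slot $t$. The effective channel $H(t)$ is block-diagonal with blocks $\sqrt P\,W_k(t)^{-1/2}H_k(t)$. With interference treated as noise, the rate in slot $t$ is
\[
\Phi_t(Q)=\log\det\big(I+H(t)QH(t)^\dagger\big).
\]
We make two standing assumptions:
\begin{itemize}
\item[A1)] The channels are \emph{bounded}: $\|H(t)\|_\infty^2\le\rho$ for all $t$, with $\rho>0$ known.
\item[A2)] The receiver learns $H(t)$ at the end of slot $t$.
\end{itemize}
The feedback bound in our main theorem needs one more condition.

\begin{definition}
Let $0<\sigma\le\rho^2$ and let $t_0\ge1$ be an integer. A channel sequence is \emph{$(\sigma,t_0)$-persistent} if, for $t_0\le t\le T$,
\begin{equation}
\label{eq:pers}
\sum_{s=1}^t\|H(s)\Delta H(s)^\dagger\|^2\ge\sigma t\,\|\Delta\|^2
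\quad\text{for all }\Delta\in\cH_0 .
\end{equation}
The associated \emph{condition number} is $\kappa=\rho(1+\rho)^3/\sigma\ge1$.
\end{definition}

\begin{remark}
Persistence does not limit how quickly the channels change. It holds for every sequence with $H(t)^\dagger H(t)\succeq\sqrt\sigma I$. Since it is cumulative, it also allows singular channels and long outages. For example, take bounded, stationary and ergodic fading in which each block of $H(t)$ has a density. The form $\Delta\mapsto\ex\|H\Delta H^\dagger\|^2$ is then positive definite, even if $n=1$. Hence almost every path is persistent, with a fixed $\sigma$ and a path-dependent $t_0$.
\end{remark}

\begin{remark}
Put $G=I+HQH^\dagger$, so that $I\preceq G\preceq(1+\rho)I$. Then $\nabla\Phi_t=H^\dagger G^{-1}H$ and $-\nabla^2\Phi_t[\Delta,\Delta]=\|G^{-1/2}H\Delta H^\dagger G^{-1/2}\|^2$. Therefore, on $\cX$,
\begin{equation}
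\label{eq:deriv}
\|\nabla\Phi_t\|_\infty\le\rho,\qquad
\frac{\|H(t)\Delta H(t)^\dagger\|^2}{(1+\rho)^2}\le-\nabla^2\Phi_t[\Delta,\Delta]\le\rho^2\|\Delta\|^2 .
\end{equation}
\end{remark}

\subsection{Regret Minimization with Limited Feedback}

Before each slot, the receiver either stays silent or sends an error-free \emph{report} based on the channels seen so far. The transmitter then chooses $Q(t)\in\cX$ as a function of $t$ and of the reports received, including their arrival times. Both ends know the horizon $T$. A \emph{protocol} specifies these two rules. Its regret is
\[
\reg_T=\max_{Q\in\cX}\sum_{t=1}^T\big[\Phi_t(Q)-\Phi_t(Q(t))\big].
\]
A channel sequence is \emph{fixed in advance}, or \emph{oblivious}, if it does not depend on the random choices of the protocol. This describes an environment that does not react to the secondary user, as in \cite{MB14}.

Our lower bounds allow reports of unlimited length and shared randomness. In our upper bounds only the receiver randomizes, and the transmitter keeps the last profile reported. A maximal $(1/T)$-separated subset of $\cX$ in trace norm has at most $(3T)^d$ points. By \eqref{eq:deriv}, rounding every profile to this subset adds at most $\rho$ to the regret. We therefore describe protocols without rounding, add $\rho$ at the end, and charge
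\begin{equation}
\label{eq:bits}
\lceil d\log_2(3T)\rceil\ \text{bits per report}.
\end{equation}
Charging a further $\log_2T$ bits for the timing of each report would not change the order of any bound.

\begin{remark}
\label{rem:full}
We use the following result of Hazan, Agarwal and Kale \cite{HAK07}. Suppose that $e^{\alpha f_t}$ is concave for each payoff $f_t$, on a compact convex set of dimension at most $d$. Then their deterministic exponentially weighted algorithm has regret at most $\alpha^{-1}d(1+\log(T+1))$. With $C=(H^\dagger H)^{1/2}$, the function $e^{\Phi_t/m}=\det(I+CQC)^{1/m}$ is concave by Minkowski's determinant inequality. Reporting in every slot thus gives regret at most $md(1+\log(T+1))$. We call this the \emph{full-feedback policy}.
\end{remark}

\section{Multiscale Betting and Signal Covariance Perturbations}
\label{sec:components}

The protocol holds a reference profile, called the \emph{anchor}, and places bets around it. We first explain which bets are profitable, and then how to keep them feasible.

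\subsection{The Temporal Component: Betting on the Score}

\subsubsection{Motivation in one dimension}
Let $V_1,\dots,V_\nu$ be the derivatives of the payoffs at the anchor, and let $Y_u=V_1+\dots+V_u$ be the \emph{score}. Following the optimum amounts to a displacement proportional to $Y_{u-1}$. Suppose we use a stale copy of the score, refreshed whenever it is wrong by $r$. To first order this earns $\frac12(Y_\nu^2-E)$, where the \emph{energy} $E$ is the sum of the squared increments between refreshes. So the price of staleness is $E/2$.

The difference between a fine copy and a coarse copy earns half the difference of their energies. If finer differences get slightly larger weights, every intermediate energy becomes a profit. The difference at resolution $2^{-j}$ has size about $2^{-j}$, and it can change only about $4^j$ times before that profit is substantial. We can therefore use it on a random fraction $4^{-j}$ of the occasions, amplified by $4^j$. This preserves its mean, keeps its mean square bounded, and needs few reports.

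\subsubsection{The general case}
Let $1\le J\le\ell$ be integers and let $c>0$. Let $\ip\cdot\cdot_j$, $0\le j\le J$, be inner products on $\cH$ whose norms $\|\cdot\|_{(j)}$ are nondecreasing in $j$. Given $V_1,\dots,V_\nu\in\cH$, put $Y_u=\sum_{v\le u}V_v$ and $r_j=c2^{-j}$. Define the \emph{tracker} of level $j$ by $A_j(0)=0$ and
\begin{equation}
\label{eq:tracker}
A_j(u)=\begin{cases}
Y_u&\text{if }\|Y_u-A_j(u-1)\|_{(j)}\ge r_j\quad(\text{a \emph{jump} at }u),\\
A_j(u-1)&\text{otherwise}.
\end{cases}
\end{equation}
Thus $\|Y_u-A_j(u)\|_{(j)}<r_j$ for all $u$. Let $N_j(u)$ count the jumps of level $j$ up to time $u$. Let $E_j$ be the sum of $\|Y_v-Y_u\|_{(j)}^2$ over consecutive elements $u<v$ of the set formed by $0$, $\nu$ and these jump times. Then $E_j\ge r_j^2N_j(\nu)$. Finally, set
\[
B_j(u)=A_j(u-1)-A_{j-1}(u-1),\qquad \bar E=\frac1\ell\sum_{j=0}^JE_j .
\]

\begin{proposition}
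\label{prop:bet}
For every sequence $V_1,\dots,V_\nu$,
\[
\sum_{u=1}^\nu\sum_{j=1}^J\Big(1+\frac j\ell\Big)\ip{B_j(u)}{V_u}_j\ge\frac12\big(E_0+\bar E-3E_J\big).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:comp}.
\end{IEEEproof}

\subsection{The Spatial Component: Large Bets Near the Boundary}

Optimal profiles often leave some directions unused. The anchor is then nearly singular, and an amplified bet may not be feasible. We restore feasibility by adding a diagonal \emph{padding} whenever the bet is placed. The padding must be small enough that its average can be subtracted from the anchor.

Let $X\in\cX$ be positive definite and let $h>0$. Choose an orthonormal basis in each block so that $X=\diag(x_1,\dots,x_m)$. All entrywise operations refer to this basis. For $j\ge0$ define
\begin{equation}
\label{eq:weights}
\pi_p^j=\min\{2^jh,4^jx_p\},\qquad
z_p^j=\max\{x_p,\pi_p^j\},\qquad
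(\Omega_j)_{pq}=\min\Big\{h,\,2^{-j}\sqrt{z_p^jz_q^j}\Big\}.
\end{equation}

\begin{proposition}
\label{prop:pad}
The weights \eqref{eq:weights} have the following properties.
\begin{enumerate}
\item[(a)] $(\Omega_0)_{pq}=\min\{h,\sqrt{x_px_q}\}$, and $\Omega_j\le\Omega_{j+1}\le2\Omega_j$ entrywise.
\item[(b)] The padding $\Pi_j=2^j\Omega_j\circ I$ satisfies $0\preceq\Pi_j\preceq4^jX$.
\item[(c)] $X+2^j\Omega_j\circ(I+\Xi)\succeq0$ for every $\Xi\in\cH$ with $\|\Xi\|\le1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:comp}.
\end{IEEEproof}

\begin{remark}
The factor $4^j$ in (b) matches the sampling probability $4^{-j}$ of level $j$. This is why the average padding at each level is dominated by the anchor, however small its eigenvalues are.
\end{remark}

\section{Learning in the Full MIMO--OFDM Problem}
\label{sec:learning}

\subsection{Anchored Betting}

Normalize the rates by $f_t=\Phi_t/(\rho(1+\rho))$ and put $F_t=\sum_{s\le t}f_s$. By \eqref{eq:deriv},
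\begin{equation}
\label{eq:norm}
\|\nabla f_t\|_\infty\le1,\qquad 0\le-\nabla^2f_t[\Delta,\Delta]\le\|\Delta\|^2\quad(\Delta\in\cH_0).
\end{equation}
Moreover, $F_t$ is $(t/\kappa)$-strongly concave on $\cX$ whenever \eqref{eq:pers} holds at $t$. We use the parameters
\begin{equation}
\label{eq:param}
\ell=\lceil\log(mT)\rceil,\quad c=\frac1{160\ell},\quad
\eps=\Big(\frac c{10^4m}\Big)^2,\quad M=10^8m\ell^2,\quad \Lambda=10^9\kappa m^2\ell,
\end{equation}
and $t_1=\max\{t_0,\lceil4\kappa/\eps\rceil\}$.

After slot $t_1$, time is divided into \emph{phases}. A phase that starts after slot $t$ has a \emph{temperature} $\mu\ge1$, and its slots are numbered $u=1,2,\dots$. It uses the following objects.

\emph{Anchor and trackers.}
The anchor $X$ is the maximizer in
\[
\Psi_t(\mu)=\max_{Q\in\cX}\big[F_t(Q)+\mu\log\det Q\big].
\]
Put $h=\sqrt{\kappa\mu/t}$, and let $J$ be the largest integer with $4^J\le\eps t/\kappa$. Then $1\le J\le\ell$. With the weights \eqref{eq:weights}, run the trackers \eqref{eq:tracker} for
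\[
\ip AB_j=\mu^{-2}\ip{\Omega_j\circ A}{\Omega_j\circ B},\qquad
V_u=\nabla f_{t+u}(X)-\ip{\nabla f_{t+u}(X)}{X}\,I .
\]

\emph{Segments and coins.}
For $1\le j\le J$, cut the phase after slot $u$ whenever tracker $j$ or $j-1$ jumps at $u$, or $u$ is a multiple of $4^{J-j}$. The pieces are the \emph{segments} of level $j$. At the start of each segment, toss $M$ independent coins with success probability $4^{-j}$. Throughout the segment, $\beta_j(u)$ denotes the fraction of successes. The \emph{load} is the sum of these fractions over all segments started so far in the phase, at all levels.

\emph{Bets.}
Define
\begin{gather}
\Xi_j(u)=\frac{1+j/\ell}{10\mu r_j}\,\Omega_j\circ B_j(u),\qquad
D_j(u)=2^j\Omega_j\circ\big(I+\Xi_j(u)\big),\notag\\
Z_u=X+40c\sum_{j=1}^J\big[\beta_j(u)D_j(u)-4^{-j}\Pi_j\big].\label{eq:Z}
\end{gather}
These matrices are known to the receiver before slot $u$. After the slot, it updates the \emph{sampling error}
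\begin{equation}
\label{eq:R}
R_u=40c\sum_{v=1}^u\sum_{j=1}^J\big(\beta_j(v)-4^{-j}\big)\ip{V_v}{D_j(v)} .
\end{equation}

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: Anchored Betting} (run by the receiver)
\smallskip\hrule\smallskip
\begin{enumerate}
\item Use the full-feedback policy for the first $\min\{t_1,T\}$ slots. Set $\mu\leftarrow1$.
\item While the number $t$ of completed slots is less than $T$:
\begin{enumerate}
\item If \eqref{eq:pers} fails at $t$, raise an alarm. Otherwise start a phase.
\item Before slot $u$ of the phase, toss the coins of any new segments. If the load exceeds $6\ell$, raise an alarm. Otherwise set $Q(t+u)=Z_u/\tr Z_u$, and report it if it has changed.
\item After slot $u$, update the trackers. If $R_u<-c^2\mu/8$, raise an alarm.
\item If $N_0(u)\ge1$ or $\sum_{j=0}^J4^{-j}N_j(u)\ge\ell$, the phase is \emph{won}: end it and multiply $\mu$ by $1+c^2/(2\Lambda)$. Otherwise end it if $u=4^J$ or $t+u=T$, and go on to its next slot if not.
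\end{enumerate}
\item On an alarm, leave the loop and restart the full-feedback policy for all remaining slots.
\end{enumerate}
\smallskip\hrule\medskip

\subsection{Regret and Feedback Guarantees}

We can now state our main result. The constants in it are absolute.

\begin{theorem}
\label{thm:main}
Under A1 and A2, Algorithm~1 with parameters $(\sigma,t_0)$ uses only profiles in $\cX$, and the following hold.
\begin{enumerate}
\item[(i)] For every bounded channel sequence and every outcome of the coins,
\[
\reg_T=\bigoh\Big(\big[\rho(1+\rho)\kappa m^2+md\big]\log(mT)\Big).
\]
\item[(ii)] For every bounded $(\sigma,t_0)$-persistent sequence fixed in advance, with probability at least $1-1/T$, the number of reports is at most
\[
t_0+\bigoh\big(\kappa m^3\log^7(mT)\big).
\]
\end{enumerate}
In particular, for fixed system parameters the regret is $\bigoh(\log T)$, and on the event in (ii) the total feedback is $\bigoh(\log^8T)$ bits.
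\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:phase} and~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Part (i) holds path by path, so it also covers interferers that react to the user. Reactive or nonpersistent channels can only increase the feedback. There are never more than $T$ reports, so the bound in (ii) also holds in expectation.
\end{remark}

\begin{remark}
The temperature records the accumulated profit. A higher temperature moves the anchor further from the optimum and makes the trackers less sensitive. The loss that this causes has been paid for by the phases won earlier.
\end{remark}

\begin{remark}
The constants in \eqref{eq:param} were chosen to make the proof easy to check, and they are very large. Theorem~\ref{thm:main} establishes a growth rate in $T$. We make no claim about savings at practical horizons.
\end{remark}

The analysis of the phases uses only \eqref{eq:norm} and strong concavity. It therefore gives a result on lazy online optimization. Note that $\cX$ is a simplex when all $m_k=1$, and the set of density matrices when $K=1$.

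\begin{corollary}
\label{cor:lazy}
Let $f_1,\dots,f_T$ be fixed in advance, twice continuously differentiable and $(1/\kappa)$-strongly concave on $\cX$, and let them satisfy \eqref{eq:norm}. A learner who sees $f_t$ after round $t$ can guarantee regret $\bigoh(\kappa m^2\log(mT))$ while switching $\bigoh(\kappa m^3\log^7(mT))$ times with probability at least $1-1/T$.
\end{corollary}

For these domains, the corollary replaces the roughly $\sqrt T$ switches of \cite{SK21} by a power of $\log T$.

\section{The Limits of Rare Feedback}
\label{sec:limits}

We now show that persistence and randomization are both needed. In this section $S$ is an integer, and $C$ denotes a positive constant that depends only on $\rho$ and $m_1,\dots,m_K$. Channel sequences are fixed in advance.

\subsection{Channels without Persistence}

Let $\mathcal R_{\rm rand}(T,S)$ be the minimax expected regret over bounded sequences, among protocols that send at most $S$ reports in expectation on each such sequence.

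\begin{theorem}
\label{thm:rand}
Let $2\le S\le\sqrt{T/32}$.
\begin{enumerate}
\item[(i)] We have $\;C^{-1}T/S^2\le\mathcal R_{\rm rand}(T,S)\le C\,T\log^2T/S^2$.
\item[(ii)] Suppose that $n\ge\max_km_k$ and $\rho\le1/(320S)$. If a protocol sends at most $S$ reports in expectation on each bounded $(\rho^2/16,1)$-persistent sequence, then its expected regret on one of them is at least $\rho T/(512S)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
By (i) and \eqref{eq:bits}, regret $\sqrt T$ over all bounded channels costs $T^{1/4}$ bits, and polylogarithmic regret costs $T^{1/2}$ bits, both up to logarithmic factors. In (ii) we have $\kappa\le128/\rho$. Hence the linear dependence on $\kappa$ in Theorem~\ref{thm:main}(ii) cannot be improved in general.
\end{remark}

\subsection{Protocols without Randomization}

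Let $\mathcal R_{\rm det}(T,S)$ be the minimax regret over bounded sequences among deterministic protocols that send at most $S$ reports.

\begin{theorem}
\label{thm:det}
For $2\le S\le T/8$,
\[
C^{-1}T/S\le\mathcal R_{\rm det}(T,S)\le C\,T\log S/S .
\]
If $n\ge\max_km_k$, the lower bound holds even when the channels are restricted to be $(\min\{\rho,1\}^2/16,\,1)$-persistent.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
On this persistent class, regret $\bigoh(\log T)$ thus takes $\Omega(T/\log T)$ reports without coins and $\bigoh(\log^7T)$ reports with them. The proofs of Theorems~\ref{thm:rand} and~\ref{thm:det} adapt known methods to the rate function: lazy sampling from exponential weights \cite{GVW10,AHM15,AKST23}, blocks of random signs \cite{GVW10,AT18}, and adversaries that exploit the intervals between switches \cite{CYLK20,SK21}.
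\end{remark}

\section{Conclusions}

Over a persistent MIMO--OFDM channel sequence that does not react to the user, polylogarithmically many feedback bits suffice, with high probability, for logarithmic regret. No statistical model and no bound on the speed of variation are needed. Without persistence or without randomization, the feedback must grow polynomially in the worst case.

Several questions remain. We do not know the least power of $\log T$ that suffices, or the right dependence on the number of antennas. Proposition~\ref{prop:pad} uses the shape of the semidefinite cone, and power caps on individual subcarriers would require a further argument. We have also assumed exact channel knowledge at the receiver and a feedback link that is available on demand.

\appendix[Technical Proofs]

We first prove the two propositions. We then bound the payoff of one phase and sum over phases. The last two subsections treat the results of Section~\ref{sec:limits}.

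\subsection{The Two Components}
\label{app:comp}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:bet}]
For any inner product,
\[
2\ip{Y_u}{Y_v-Y_u}=\|Y_v\|^2-\|Y_u\|^2-\|Y_v-Y_u\|^2 .
\]
Summing over the partition that defines $E_j$ gives
\[
2\sum_{u=1}^\nu\ip{A_j(u-1)}{V_u}_j=\|Y_\nu\|_{(j)}^2-E_j .
\]
Now use the same inner product with the partition of level $j-1$. The squared increments sum to at least $E_{j-1}$, because $\|\cdot\|_{(j)}\ge\|\cdot\|_{(j-1)}$. Hence
\[
2\sum_{u=1}^\nu\ip{A_{j-1}(u-1)}{V_u}_j\le\|Y_\nu\|_{(j)}^2-E_{j-1}.
\]
Subtracting gives $2\sum_u\ip{B_j(u)}{V_u}_j\ge E_{j-1}-E_j$. Finally,
\[
\sum_{j=1}^J\Big(1+\frac j\ell\Big)(E_{j-1}-E_j)=E_0+\bar E-\Big(1+\frac{J+1}\ell\Big)E_J\ge E_0+\bar E-3E_J .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:pad}]
(a) The formula for $\Omega_0$ follows from $z_p^0=x_p$. We have $z_p^j\le z_p^{j+1}\le4z_p^j$, which gives $\Omega_{j+1}\le2\Omega_j$.

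For monotonicity, suppose first that $4^{j+1}x_p\le2^{j+1}h$. Then $z_p^{j+1}=4z_p^j$, so $(\Omega_{j+1})_{pq}\ge(\Omega_j)_{pq}$. The same holds if $q$ satisfies this condition. If neither does, then $z_p^{j+1},z_q^{j+1}\ge2^{j+1}h$, so $(\Omega_{j+1})_{pq}=h\ge(\Omega_j)_{pq}$.

(b) The diagonal entries of $\Pi_j$ are $\min\{2^jh,z_p^j\}=\pi_p^j\le4^jx_p$.

(c) Let $G=\diag(z_1^j,\dots,z_m^j)$, so that $X+\Pi_j\succeq G$. Since $2^j(\Omega_j)_{pq}\le(z_p^jz_q^j)^{1/2}$, we have
\[
\|G^{-1/2}(2^j\Omega_j\circ\Xi)G^{-1/2}\|\le\|\Xi\|\le1 .
\]
Hence $2^j\Omega_j\circ\Xi\succeq-G$, and the claim follows.
\end{IEEEproof}

\subsection{The Payoff of One Phase}
\label{app:phase}

Fix a phase that starts after slot $t$ at temperature $\mu$, and in which $\nu\ge1$ slots are played. It may end for any reason, including an alarm. Nothing in this subsection depends on the distribution of the coins.

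We begin with some elementary bounds. By \eqref{eq:norm}, $\|V_u\|\le2\sqrt m$. The entries of $\Omega_j$ are at most $h$, so $\|V_u\|_{(j)}\le\gamma:=2\sqrt m\,h/\mu$. The choice of $J$ gives
\begin{equation}
\label{eq:gamma}
4^Jh^2\le\eps\mu,\qquad 2^J\gamma\le\frac{2c}{10^4\sqrt{m\mu}} .
\end{equation}
In particular $\gamma\le r_J$. Each increment in the definition of $E_J$ has norm at most $r_J+\gamma\le2r_J$, and these norms sum to at most $4^J\gamma$. Also, tracker $0$ does not jump before time $\nu$. Therefore
\begin{equation}
\label{eq:ends}
E_J\le4\cdot10^{-4}c^2,\qquad E_0=\|Y_\nu\|_{(0)}^2\le(2c)^2\le1/4 .
\end{equation}

By Proposition~\ref{prop:pad}(a), $\|B_j(u)\|_{(j)}\le r_j+2r_{j-1}=5r_j$, so $\|\Xi_j(u)\|\le1$. Parts (b) and (c) then give $4^{-j}\Pi_j\preceq X$ and $D_j(u)\succeq-X$. Since $0\le\beta_j(u)\le1$,
\[
Z_u\succeq(1-80cJ)X\succeq X/2 .
\]
Thus $Q(t+u)\in\cX$. Finally, $\|I+\Xi_j(u)\|\le2\sqrt m$, so for all $G\in\cH$,
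\begin{equation}
\label{eq:D}
|\ip G{D_j(u)}|\le2\sqrt m\,2^j\mu\|G\|_{(j)},\qquad
\max\{\|D_j(u)\|_1,\|\Pi_j\|_1\}\le2m\,2^jh .
\end{equation}

The first lemma bounds the loss from holding the anchor fixed.

\begin{lemma}
\label{lem:pot}
$\displaystyle\Psi_{t+\nu}(\mu)-\Psi_t(\mu)\le\sum_{u=1}^\nu f_{t+u}(X)+\mu E_0$.
\end{lemma}
\begin{IEEEproof}
Let $Q\in\cX$ be positive definite, and put $\Delta=Q-X$ and $U=X^{-1/2}QX^{-1/2}$. Optimality of $X$ gives $\ip{\nabla F_t(X)+\mu X^{-1}}\Delta=0$. By step 2(a), $F_t$ is strongly concave with modulus $t/\kappa=\mu/h^2$. The functions $f_{t+u}$ are concave and $\tr\Delta=0$. Therefore
\begin{multline}
\label{eq:pot}
F_{t+\nu}(Q)+\mu\log\det Q-\Psi_t(\mu)-\sum_uf_{t+u}(X)\\
\le\ip{Y_\nu}\Delta-\frac{\mu}{2h^2}\|\Delta\|^2+\mu\big(\log\det U-\tr U+m\big).
\end{multline}
Write $\mu^{-1}\Omega_0\circ Y_\nu=G_1+G_2$, where $G_1$ keeps the entries with $(\Omega_0)_{pq}=h$ and $G_2$ keeps the others. Then
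\[
\|G_1\|^2+\|G_2\|^2=E_0,\qquad Y_\nu=\frac\mu hG_1+\mu X^{-1/2}G_2X^{-1/2}.
\]
The right side of \eqref{eq:pot} is thus $\mu$ times the sum of
\[
\frac{\ip{G_1}\Delta}h-\frac{\|\Delta\|^2}{2h^2}
\qquad\text{and}\qquad
\ip{G_2}{U-I}+\log\det U-\tr U+m .
\]
The first term is at most $\|G_1\|^2/2$. By \eqref{eq:ends}, $\|G_2\|\le1/2$. The second term is therefore maximized over $U\succ0$ at $U=(I-G_2)^{-1}$, where it equals $-\tr G_2-\log\det(I-G_2)$. This is at most $\|G_2\|^2$, because $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. Maximizing over $Q$ completes the proof.
\end{IEEEproof}

The second lemma shows that the bets repay this loss, up to a small fixed charge, and add a profit equal to the energy.

\begin{lemma}
\label{lem:phase}
We have
\[
\sum_{u=1}^\nu f_{t+u}(Q(t+u))\ge\Psi_{t+\nu}(\mu)-\Psi_t(\mu)+\mu\big(E_0+\bar E-c^2/2\big).
\]
If the phase is won, then $E_0+\bar E\ge c^2$.
\end{lemma}
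\begin{IEEEproof}
\emph{Normalization.} Fix $u$, and write $f=f_{t+u}$, $Q=Q(t+u)$ and $\Delta_u=Z_u-X$. Then $Q-X=\Delta_u-(\tr\Delta_u)Q$. It follows that $\|Q-X\|_1\le2\|\Delta_u\|_1$ and
\[
\ip{\nabla f(X)}{Q-X}=\ip{V_u}{\Delta_u}-(\tr\Delta_u)\ip{\nabla f(X)}{Q-X}.
\]
By \eqref{eq:norm}, the last term and the second-order Taylor remainder are each at most $2\|\Delta_u\|_1^2$ in absolute value. Hence
\begin{equation}
\label{eq:taylor}
f_{t+u}(Q(t+u))\ge f_{t+u}(X)+\ip{V_u}{\Delta_u}-4\|\Delta_u\|_1^2 .
\end{equation}

\emph{First-order terms.} From \eqref{eq:Z} and the definition of $D_j$,
\[
\Delta_u=\frac4\mu\sum_{j=1}^J\Big(1+\frac j\ell\Big)\Omega_j\circ\Omega_j\circ B_j(u)
+40c\sum_{j=1}^J\big(\beta_j(u)-4^{-j}\big)D_j(u).
\]
Proposition~\ref{prop:bet} and \eqref{eq:R} therefore give
\begin{equation}
\label{eq:first}
\sum_u\ip{V_u}{\Delta_u}\ge2\mu(E_0+\bar E-3E_J)+R_\nu .
\end{equation}
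Slot $\nu$ was played, so $R_{\nu-1}\ge-c^2\mu/8$, where $R_0=0$. By \eqref{eq:D} and \eqref{eq:gamma},
\[
|R_\nu-R_{\nu-1}|\le40c\cdot4\sqrt m\,\mu\,2^J\gamma\le0.032\,c^2\mu .
\]

\emph{Second-order terms.} By \eqref{eq:Z} and \eqref{eq:D}, $\|\Delta_u\|_1\le80cmh\big(1+\sum_j2^j\beta_j(u)\big)$. By Cauchy--Schwarz and $\beta_j(u)\le1$, the square of the last factor is at most $2+2\ell\sum_j4^j\beta_j(u)$. A segment of level $j$ has at most $4^{J-j}$ slots, and the segments that were played have load at most $6\ell$. So $\sum_u\sum_j4^j\beta_j(u)\le6\ell\,4^J$, and
\[
4\sum_u\|\Delta_u\|_1^2\le(160c)^2m^2h^2\cdot14\ell^2\,4^J\le14m^2\eps\mu=14\cdot10^{-8}c^2\mu .
\]

\emph{Conclusion.} Sum \eqref{eq:taylor} over $u$ and use these estimates with \eqref{eq:first} and \eqref{eq:ends}. The losses total at most $(0.0024+0.125+0.032+14\cdot10^{-8})c^2\mu\le c^2\mu/2$. Hence
\[
\sum_uf_{t+u}(Q(t+u))\ge\sum_uf_{t+u}(X)+\mu\big(2E_0+2\bar E-c^2/2\big),
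\]
and Lemma~\ref{lem:pot} gives the first claim. The second follows from $E_j\ge c^24^{-j}N_j(\nu)$ and step 2(d).
\end{IEEEproof}

\subsection{Regret and Feedback over the Whole Horizon}
\label{app:main}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $T\le t_1$, both parts follow from Remark~\ref{rem:full}, since $t_1\le t_0+\bigoh(\kappa m^2\ell^2)$. Assume that $T>t_1$.

\emph{Number of phases.} A phase of full length $4^J>\eps t/(4\kappa)$ multiplies $t$ by at least $1+\eps/(4\kappa)$. Every phase that is not won has full length, except possibly the last. So at most $1+8\kappa\ell/\eps$ phases are not won.

In any phase, \eqref{eq:gamma} gives $E_j\le(4^J\gamma)^2\le4\cdot10^{-8}c^2T/\mu$ for every $j$. Also $E_0+\bar E\le3\max_jE_j$. By Lemma~\ref{lem:phase}, a phase can therefore be won only if $\mu\le T$. Each win multiplies $\mu$ by $1+c^2/(2\Lambda)$, so there are $\bigoh(\ell\Lambda/c^2)$ wins. In total there are $\bigoh(\kappa m^2\ell^4)$ phases.

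\emph{Part (i).} Let $T'$ be the last slot played before an alarm, with $T'=T$ if there is none. Let $\bar\mu$ be the final temperature. Since $\log\det Q\le0$ on $\cX$, the function $\Psi_t(\mu)$ is nonincreasing in $\mu$. The increments of $\Psi$ in Lemma~\ref{lem:phase} thus sum to at least $\Psi_{T'}(\bar\mu)-\Psi_{t_1}(1)$.

In a phase that is won, the last term of Lemma~\ref{lem:phase} is at least $c^2\mu/2$. This is $\Lambda$ times the increase in temperature. In any other phase, that term is at least $-c^2\bar\mu/2$. Since $c^2/\eps=10^8m^2$,
\[
\sum_{t=t_1+1}^{T'}f_t(Q(t))\ge\Psi_{T'}(\bar\mu)-\Psi_{t_1}(1)+\Lambda(\bar\mu-1)-\big(1+4\cdot10^8\kappa m^2\ell\big)\bar\mu .
\]
Let $Q^*$ maximize $F_{T'}$. Evaluating at $(1-1/T)Q^*+I/(mT)$ gives $\Psi_{T'}(\bar\mu)\ge\max F_{T'}-2-m\ell\bar\mu$. Also $\Psi_{t_1}(1)\le\max F_{t_1}$. By the choice of $\Lambda$, the total coefficient of $\bar\mu$ is nonnegative. Hence
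\begin{equation}
\label{eq:total}
\sum_{t=t_1+1}^{T'}f_t(Q(t))\ge\max F_{T'}-\max F_{t_1}-\Lambda-2 .
\end{equation}
The regret on $[1,T']$ thus exceeds that on $[1,t_1]$ by at most $\Lambda+2$, in normalized units. The regret on $[1,T]$ is at most the regret on $[1,T']$ plus that on the remaining slots. By Remark~\ref{rem:full}, and including the rounding,
\[
\reg_T\le\rho(1+\rho)(\Lambda+2)+2md\big(1+\log(T+1)\big)+\rho .
\]

\emph{Part (ii).} Fix a persistent sequence, and run the algorithm with its alarms disabled. The anchors, temperatures, trackers, segments and matrices $D_j(u)$ are then deterministic, since none of them depends on the coins. We bound the probability that an alarm condition is ever met. The condition in step 2(a) never is.

In a phase of length $\nu$, the number $L_j$ of segments of level $j$ is at most $4^j+N_j(\nu-1)+N_{j-1}(\nu-1)$. The phase was not won by time $\nu-1$, so
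\begin{equation}
\label{eq:segments}
\sum_{j=1}^J4^{-j}L_j\le J+\tfrac54\ell\le3\ell .
\end{equation}
The number of successful coins in the phase is $M$ times the final load, and its mean is at most $3\ell M$. By the Chernoff bound, the load exceeds $6\ell$ with probability at most $e^{-\ell M}\le T^{-3}$.

Next fix a slot $u$. Tracker $j$ does not jump within a segment of level $j$ before its last slot. So the sum of the $V_v$ over any initial part of the segment has $\|\cdot\|_{(j)}$-norm at most $2r_j+\gamma\le3r_j$. By \eqref{eq:R} and \eqref{eq:D}, $R_u$ is then a sum of independent centered variables, one for each coin, and each is at most
\[
b=240\sqrt m\,c^2\mu/M
\]
in absolute value. By \eqref{eq:segments}, their total variance is at most $v=3\ell Mb^2$. Put $x=c^2\mu/8=bM/(1920\sqrt m)$. Bernstein's inequality \cite{BLM13} gives
\[
\Pr(R_u<-x)\le\exp\Big(-\frac{x^2}{2v+2bx/3}\Big)\le\exp\Big(-\frac M{7\cdot1920^2\,m\ell}\Big)\le e^{-3\ell}\le T^{-3}.
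\]
A union bound over slots and phases shows that an alarm occurs with probability at most $2T^{-2}\le1/T$.

Suppose that there is no alarm. Within a phase, $Z_u$ changes only at the start or the end of a segment with a successful coin. There are at most $6\ell M$ such segments.Each phase therefore needs at most $1+12\ell M=\bigoh(m\ell^3)$ reports. Multiplying by the number of phases and adding $t_1$ proves (ii). The number of bits follows from \eqref{eq:bits}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lazy}]
Take $t_0=1$ and omit the test in step 2(a). Replace the full-feedback policy by online gradient ascent. For $(1/\kappa)$-strongly concave payoffs with gradients of norm at most $\sqrt m$, its regret is at most $\frac12\kappa m(1+\log T)$ \cite{HAK07}. Inequality \eqref{eq:total} and the proof of part (ii) are unchanged.
\end{IEEEproof}

\subsection{Upper Bounds for All Bounded Channels}
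\label{app:upper}

\begin{IEEEproof}[Upper bound in Theorem~\ref{thm:rand}]
Let $0<\eta\le1$, and let $p_t$ be the probability density on $\cX$ proportional to
\[
\exp\Big(\eta\sum_{s<t}\Phi_s(Q)-\tfrac12\|Q\|^2\Big).
\]
The receiver draws $Q(1)$ from $p_1$ and couples consecutive draws maximally. That is, it keeps $Q(t)$ with probability $\min\{1,p_{t+1}(Q(t))/p_t(Q(t))\}$, and otherwise draws from the normalized positive part of $p_{t+1}-p_t$. Then $Q(t)$ has density $p_t$, and the probability of a report is the total variation distance between $p_t$ and $p_{t+1}$.

Define the positive semidefinite operator $\mathcal A_t\preceq I$ on $\cH_0$ by
\[
\ip\Delta{\mathcal A_t\Delta}=(1+\rho)^{-2}\|H(t)\Delta H(t)^\dagger\|^2 ,
\]
and put $\mathcal B_t=I+\eta\sum_{s<t}\mathcal A_s$. The matrix $H\Delta H^\dagger$ has rank at most $m$, so
\[
\ip{\nabla\Phi_t}\Delta^2\le\|H(t)\Delta H(t)^\dagger\|_1^2\le m(1+\rho)^2\ip\Delta{\mathcal A_t\Delta}.
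\]
We use the Brascamp--Lieb inequality \cite{BL76}: for a probability density $e^{-U}$ on a convex body with $\nabla^2U\succeq\mathcal B\succ0$, every smooth $f$ satisfies $\var f\le\ex\ip{\nabla f}{\mathcal B^{-1}\nabla f}$. By \eqref{eq:deriv}, it applies with $\mathcal B=\mathcal B_t$ to the density proportional to $p_te^{y\Phi_t}$, for every $y\ge0$. Under each of these densities,
\[
\var\Phi_t\le v_t:=m(1+\rho)^2\tr(\mathcal B_t^{-1}\mathcal A_t).
\]
The eigenvalues of $\eta\mathcal B_t^{-1}\mathcal A_t$ lie in $[0,1]$, so their sum is at most $2\log(\det\mathcal B_{t+1}/\det\mathcal B_t)$. With $C_1=2md(1+\rho)^2$, this gives $\eta\sum_tv_t\le C_1\log(1+T)$.

The variances above are the second derivatives of $y\mapsto\log\ex_{p_t}e^{y\Phi_t}$. The relative entropy between consecutive densities therefore satisfies
\begin{equation}
\label{eq:kl}
\mathrm{KL}(p_t\|p_{t+1})=\log\ex_{p_t}e^{\eta\Phi_t}-\eta\,\ex_{p_t}\Phi_t\le\eta^2v_t/2 .
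\end{equation}
By the Pinsker and Cauchy--Schwarz inequalities, the expected number of reports is at most
\[
1+\tfrac12\sqrt{C_1\eta T\log(1+T)} .
\]

Let $Q^*$ be the best profile in hindsight. The set $(1-1/T)Q^*+T^{-1}\cX$ has $p_1$-mass at least $e^{-1}T^{-d}$, and on it the total rate is within $2\rho$ of its maximum. The logarithms in \eqref{eq:kl} sum to $\log\ex_{p_1}\exp(\eta\sum_t\Phi_t)$. Including the rounding, we obtain
\[
\ex\reg_T\le\frac{1+d\log T}\eta+\frac{C_1}2\log(1+T)+3\rho .
\]
Take $\eta=S^2/(C_1T\log(1+T))\le1$. This gives at most $1+S/2\le S$ expected reports, and the stated regret.
\end{IEEEproof}

\begin{IEEEproof}[Upper bound in Theorem~\ref{thm:det}]
Split time into $S$ blocks of length $\lceil T/S\rceil$, appending zero channels if necessary. A geometric mean of positive concave functions is concave. So $e^{\bar\Phi/m}$ is concave for the average rate $\bar\Phi$ of each block. Apply the algorithm of Remark~\ref{rem:full} to these $S$ averages, with one report per block. The regret is at most $\lceil T/S\rceil\,md(1+\log(S+1))+\rho$.
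\end{IEEEproof}

\subsection{Lower Bounds}
\label{app:lower}

Fix $0<a\le\min\{\rho,1\}$. Nature chooses signs $\zeta_t\in\{-1,1\}$. For $\zeta_t=1$ it takes $H(t)^\dagger H(t)$ to be
\[
\diag(a,0,\dots,0)\quad\text{(family I)},\qquad
\diag(a,a/2,a/4,\dots,a/4)\quad\text{(family II)} .
\]
For $\zeta_t=-1$ it exchanges the first two entries. Family I is available for every $n$. Family II is available if $n\ge\max_km_k$, and all its sequences are $(a^2/16,1)$-persistent.

By Hadamard's inequality, replacing $Q$ by its diagonal does not lower the rate. Nor does moving the power of coordinates $3,\dots,m$ to coordinate $1$. This is clear in family I. In family II, the marginal rate is at least $a/3$ on coordinate $1$ and at most $a/4$ on coordinates $3,\dots,m$. We may thus replace $Q(t)$ by the profile with powers $(1\pm x_t)/2$ on the first two coordinates, where $x_t=1-2Q(t)_{22}\in[-1,1]$. Up to an additive constant, its rate is $\phi(\zeta_tx_t)$, where
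\[
\phi(x)=\log(1+w_1x)+\log(1-w_2x),\qquad w_1=\frac a{2+a}.
\]
Here $w_2=0$ in family I and $w_2=a/(4+a)$ in family II.

Put $g=\phi'(0)$. In both families $a/8\le g\le\min\{a/2,1/3\}$, and $0\le-\phi''\le5a^2/16\le20g^2$ on $[-1,1]$. Hence $gx-10g^2x^2\le\phi(x)\le gx$. With $\Sigma_t=\sum_{s\le t}\zeta_s$, it follows that
\begin{equation}
\label{eq:scalar}
\frac{\reg_T}g\ge\max_{|x|\le1}\big[x\Sigma_T-10gTx^2\big]-\sum_{t=1}^T\zeta_tx_t .
\end{equation}

\begin{IEEEproof}[Lower bounds in Theorem~\ref{thm:rand}]
Let $a\le1/(320S)$, so that $g\le1/(640S)$. Form $32S^2$ blocks of length $b=\lfloor T/(32S^2)\rfloor\ge T/(64S^2)$. Give each block, and each remaining slot, an independent uniform sign. A sum of $k$ such signs has expected absolute value at least $\sqrt{k/2}$ \cite{Sza76}. The remaining slots cannot decrease this expectation, so $\ex|\Sigma_T|\ge4bS$.

Consider the profiles that the transmitter would use in a block if no report arrived after the block began. They are independent of the block's sign, so their contribution to $\sum\zeta_tx_t$ has mean zero. The actual contribution differs by at most $2b$, and only if a report does arrive. The remaining slots contribute zero in expectation. Hence $\ex\sum_t\zeta_tx_t\le2bS$. Taking $x=\operatorname{sign}\Sigma_T$ in \eqref{eq:scalar} gives
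\[
\ex\reg_T\ge g(2bS-10gT)\ge\frac{gT}{64S}\ge\frac{aT}{512S}.
\]
Some fixed sign sequence attains at least this average. For part (i), use family I with $a=\min\{\rho,1\}/(320S)$. For part (ii), use family II with $a=\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Lower bound in Theorem~\ref{thm:det}]
Use either family with $a=\min\{\rho,1\}$. Take $x=\Sigma_T/(7T)$ in \eqref{eq:scalar}. Since $g\le1/3$, this gives $\reg_T\ge g\Gamma_T$, where
\[
\Gamma_t=\frac{\Sigma_t^2}{14T}-\sum_{s\le t}\zeta_sx_s .
\]
Put $b=\lfloor T/(4(S+1))\rfloor\ge T/(8(S+1))$ and $\theta=b^2/(28T)$. We construct the signs in stages. A stage ends after $b$ slots, when a report is sent, or at the horizon, whichever comes first.

Suppose that a stage starts after slot $t$. Let $\tilde x_{t+1},\tilde x_{t+2},\dots$ be the values that the transmitter would use in the absence of further reports. Put $e_u=\Sigma_t/(7T)-\tilde x_{t+u}$ for $1\le u\le\min\{b,T-t\}$. If the stage lasts $\nu$ slots, then
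\[
\Gamma_{t+\nu}-\Gamma_t=\sum_{u=1}^\nu\zeta_{t+u}e_u+\frac{(\Sigma_{t+\nu}-\Sigma_t)^2}{14T}.
\]
If $\sum_u|e_u|\ge\theta$, choose the signs so that $\zeta_{t+u}e_u=|e_u|$. Otherwise choose all signs equal to $1$. In either case the increment is at least $-\theta$, and it is at least $\theta$ if $\nu=b$.

At most $S+1$ stages are shorter than $b$. So at least $T/b-(S+1)\ge3(S+1)$ stages have length $b$, and
\[
\Gamma_T\ge2(S+1)\theta\ge\frac T{896(S+1)} .
\]
The protocol is deterministic, so the sequence just constructed can be fixed in advance. Family I gives the first claim and family II the second.
\end{IEEEproof}

\end{document}
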